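# Exact Inference Nets for MYCIN's Certainty Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which belief updates can be computed by parallel and sequential combination of certainty factors when evidence may reach a hypothesis along many paths. For Heckerman's probabilistic combination functions, with no rule certain, the answer is given exactly. The computable likelihood ratios are the quotients of two polynomials that are positive on the whole range of inputs and equal when there is no evidence. It follows that every strictly positive joint distribution of a hypothesis and $n$ binary pieces of evidence has a net, with auxiliary nodes, that returns the exact Bayesian update for all definite, missing and uncertain observations. No independence assumption is needed. The net has $O(2^n)$ rules, which is optimal in the worst case. For a belief network with $N$ binary variables, positive tables and treewidth $w$, $O(N2^w)$ rules suffice. MYCIN's original combination functions are also shown to give exact nets, provided that premises may be negated. The result fails if each rule must treat the presence and absence of its premise symmetrically. In that case, for $n\ge3$, almost no symmetric distribution has an exact net of any size.

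## Introduction

Heckerman [1] showed that certainty factors can be read as transformed likelihood ratios. On this reading, propagation through a tree is Bayesian inference under conditional independence. His analysis leaves aside nets in which one piece of evidence reaches a hypothesis along several paths. Such nets count the same evidence more than once, and they are usually regarded as the place where the model fails [2,3].

In this paper, we ask whether this error can be put to use. Can a net count evidence repeatedly in just the way needed to account for its dependencies? We will see that it can do so exactly, for every strictly positive distribution over binary evidence. We determine all the functions that nets of uncertain rules compute (Theorem 1), bound the size of exact nets (Theorem 2), and carry the construction over to MYCIN's own formulas (Theorem 3). Heckerman also argued that each rule needs a second certainty factor, for the absence of its premise. Theorem 4 shows that this second number cannot always be taken to be the negative of the first, even when the distribution is itself symmetric.

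## Previous Work

Hájek [4] studied the algebra of parallel combination. Hájek, Havránek and Jiroušek [5] used Möbius inversion to make a rule base reproduce prescribed beliefs on definite and missing answers. Their rules have conjunctions as premises. Here each premise is a single node, and the net must be correct on a continuum of uncertain answers as well. Heckerman and Horvitz [2] and Pearl [3] described dependencies that modular rules fail to express naturally. Lucas [6] identified belief network fragments whose behavior matches certainty factor formulas, and Tammet, Järv and Draheim [7] recently matched pooling rules, including MYCIN's, to situations in which they are correct. Certainty factor nets have also been trained as neural networks [8]. We have not found a characterization of the functions that nets with multiple paths compute exactly.

Several ideas come from elsewhere. Describing all functions expressible in a calculus of uncertainty follows the pattern of McNaughton's theorem for Łukasiewicz logic [9]. Treating inference as the evaluation of a polynomial follows Darwiche [10]. Circuits with addition, multiplication and division were studied by Fomin, Grigoriev and Koshevoy [11], and as probabilistic models by Sharir and Shashua [12]. The passage from positive values to positive coefficients goes back to Bernstein and Pólya, and Mossel and Peres [13] used it in a similar way to simulate coins.

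## Inference nets with multiple paths

Each probabilistic interpretation in [1] has the form $\Delta=G(\ln\lambda)$, where $\lambda$ is a likelihood ratio. We work with $\lambda$, so the choice of $G$ does not matter.

A *net* is a finite acyclic directed graph whose arcs are *rules*. Several rules may join the same two nodes. The *data nodes* $E_1,\dots,E_n$ have no incoming rules, and one other node $H$ is the output. Data node $E_i$ is given a value $\lambda_i\in[0,\infty]$. We also write this value as the certainty factor

$$u_i=\frac{\lambda_i-1}{\lambda_i+1}\in[-1,1].$$

A rule carries two numbers $p,q\in(0,1)$. In a tree, they are the probabilities of its premise given its conclusion and given the negation of its conclusion. Excluding 0 and 1 means that neither of the rule's two certainty factors is $\pm1$. A rule whose premise has value $\lambda$ sends the *message*

$$\frac{p\lambda+1-p}{q\lambda+1-q}. \tag{1}$$

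The value of a non-data node is the product of the messages it receives. These are sequential and parallel combination, equations (55) and (39) of [1]. The net *computes* the value of $H$ as a function of $u\in[-1,1]^n$. Every node has value 1 at $u=0$.

## Requirements for an exact net

Let $\sigma_i=1$ if $E_i$ is true and $\sigma_i=-1$ otherwise. Call a joint distribution *positive* if each $\sigma\in\{-1,1\}^n$ has positive probability together with $H$ and together with $\neg H$.

As in [1], $\lambda_i$ is the likelihood ratio of a report that depends on everything else only through $E_i$. The correct likelihood ratio for $H$, given all the reports, is then $P(u)/Q(u)$, where

$$P(u)=\mathbb E\Big[\prod_i(1+\sigma_iu_i)\,\Big|\,H\Big],\qquad Q(u)=\mathbb E\Big[\prod_i(1+\sigma_iu_i)\,\Big|\,\neg H\Big]. \tag{2}$$

A net is *exact* if it computes $P/Q$ on all of $[-1,1]^n$. This covers definite observations ($u_i=\pm1$), missing observations ($u_i=0$), and everything between.

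For example, suppose that each of two symptoms is present half the time, with or without a disease $H$. They agree with probability $3/4$ in its presence and are independent in its absence. Then $P/Q=1+u_1u_2/2$. Neither symptom alone changes belief in $H$. In a tree, this would force a rule with $p=q$ onto the path from each symptom, so the symptoms together could not change belief either. Any exact net for this example needs multiple paths.

## A net for two pieces of evidence

The main step is a net of bounded size for two inputs. Call $axy+bx+cy+d$ a *positive form* in $x,y$ if $a,b,c,d>0$.

**Lemma 1.** *There is an absolute constant $C$ such that, for any positive forms $B$ and $B'$, some net with data values $x,y$ and at most $C$ rules computes a positive multiple of $B/B'$.*

*Proof.* Write $F\sim G$ if a positive multiple of $F/G$ is the value of a non-data node in some net on $x,y$. Copying the incoming rules of two nodes to a new node multiplies their values. Exchanging $p$ and $q$ in all incoming rules inverts a value. So $\sim$ is an equivalence relation that respects products. Moreover,

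$$F\sim G\quad\Longrightarrow\quad F+\alpha G\sim F+\beta G\qquad(\alpha,\beta>0). \tag{3}$$

Indeed, if a node has value $\lambda=\kappa F/G$, then the quotient of the two sides is $(\lambda+\kappa\alpha)/(\lambda+\kappa\beta)$, a multiple of a message (1).

Put $X=(x+\epsilon)/(1+\epsilon x)$ and $Y=(y+\epsilon)/(1+\epsilon y)$. For small $\epsilon>0$, the function $B/B'$ is also a quotient of positive forms in $X,Y$, since the new coefficients tend to the old ones as $\epsilon\to0$. For $\alpha\ge0$, both $X+\alpha$ and $Y+\alpha$ are multiples of messages, so

$$X+\alpha\sim1\sim Y+\alpha.$$

It suffices to show that every positive form $B=aXY+bX+cY+d$ satisfies $B\sim1$.

We first show that there are at most three classes. Since $X(aY+b)\sim cY+d$, relation (3) lets us multiply $c$ and $d$ by a common positive number without changing the class of $B$. The same holds for $b$ and $d$, and for all four coefficients. So the class depends only on $r=ad/(bc)$. If $r=1$, then $B$ factors and $B\sim1$. In the other cases, (3) gives

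$$r>1:\qquad B\sim(X+1)(Y+1)+(r-1)\ \sim\ B_+:=(X+1)(Y+1)+1,$$

$$r<1:\qquad B\sim(X+1)(Y+1)+(1/r-1)X\ \sim\ B_-:=(X+1)(Y+1)+X.$$

In particular, a positive form $(X+\xi)(Y+\zeta)+\rho$ is equivalent to $B_+$ if $\rho>0$ and to $B_-$ if $\rho<0$.

Next we join the two signs. Let $z=X+5$, $w=Y+5$ and $T=z(z+1)w+2z-4$. The polynomials

$$F=(z-1)\big[(z+1)w+6\big],\qquad G=(z+1)(w-4)+6$$

are both equivalent to $B_+$. Expanding gives

$$F+G=T,\qquad F+2G=(z+1)\big[(z+1)w-2\big].$$

By (3), $T\sim B_-$. On the other hand, the polynomials

$$F'=(z-5)(zw-4),\qquad G'=z(w+1)-4$$

are both equivalent to $B_-$, and

$$F'+6G'=T,\qquad F'+5G'=z(zw+1).$$

By (3), $T\sim B_+$. Therefore $B_+\sim B_-$.

Finally, we now know that $zw+1\sim zw-1$. Applying (3) with $\alpha=1$ and $\beta=1/3$ gives $zw\sim zw+\tfrac12$. The left side is equivalent to 1 and the right side to $B_+$. So all three classes coincide.

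The derivation has a bounded number of steps, whatever the coefficients, so it uses a bounded number of rules. The resulting identity holds at $0$ and $\infty$ by continuity. ∎

## Completeness of the combination functions

To use Lemma 1 repeatedly, we keep intermediate results in a form that survives passage through an uncertain rule. Say that a net *stores* a function $f$ if

$$f=\frac{a\lambda+b}{c\lambda+d},\qquad a,b,c,d>0, \tag{4}$$

where $\lambda$ is the value of one of its nodes. The data nodes store all positive constants and all functions $1+\theta u_i$ with $|\theta|<1$. If $f$ is stored and $f(0)=1$, then $a+b=c+d$, so (4) is a message. One further rule then computes $f$.

**Lemma 2.** *If a net stores $f$ and $g$, then at most $C$ further rules suffice to store any one of*

$$f+g,\qquad fg,\qquad f/g,\qquad (1+u_i)f+(1-u_i).$$

*Proof.* The last function equals $2(\lambda_if+1)/(\lambda_i+1)$. Substituting (4) shows that each of the four is a quotient $B/B'$ of positive forms in the values of two nodes, which may coincide. For small $\epsilon>0$, the forms $B_1=B-\epsilon B'$ and $B_1'=B'-\epsilon B$ are positive, and

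$$\frac B{B'}=\frac{B_1/B_1'+\epsilon}{\epsilon B_1/B_1'+1}.$$

Lemma 1 supplies a node whose value is a multiple of $B_1/B_1'$. That node stores $B/B'$. ∎

It follows that $O(1)$ rules suffice to store the mixture

$$\frac{1+u_i}2f+\frac{1-u_i}2g=\frac g2\Big[(1+u_i)\frac fg+(1-u_i)\Big]. \tag{5}$$

**Theorem 1.** *A function on $[-1,1]^n$ is computed by a net if and only if it equals $A/A'$, where $A$ and $A'$ are real polynomials that are positive on $[-1,1]^n$ and satisfy $A(0)=A'(0)$.*

*Proof.* A message from a data node is

$$\frac{1+(2p-1)u_i}{1+(2q-1)u_i}, \tag{6}$$

which has the stated form. Products and messages preserve that form. This proves necessity.

For sufficiency, it is enough to store every polynomial $A$ that is positive on the cube. We can then store $A/A'$ and add one rule.

Suppose first that $A$ is multi-affine, that is, of degree at most one in each variable. It is the mixture (5) of its restrictions to $u_n=1$ and $u_n=-1$. Continuing in this way, we obtain $A$ from its positive vertex values by $2^n-1$ mixtures.

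For general $A$, introduce $L$ copies of each variable, where $L$ exceeds the degree. In each monomial, replace $u_i^j$ by the average of all products of $j$ distinct copies of $u_i$. This gives a multi-affine polynomial $\tilde A$ that reduces to $A$ when all copies of each variable are equal. At a vertex where the copies of $u_i$ have mean $\bar u_i$, the value of $\tilde A$ is $A(\bar u)+O(1/L)$, uniformly over vertices. The reason is that sampling $j$ copies with and without replacement differ by $O(1/L)$ in total variation. For large $L$, all vertex values are therefore positive. Apply the preceding construction to $\tilde A$, using data node $E_i$ for every copy of $u_i$. ∎

## The size of an exact net

**Theorem 2.**

*(a) Every positive distribution has an exact net with $O(2^n)$ rules. For some positive distributions, every exact net has at least $2^{n-1}$ rules.*

*(b) Suppose that $H,E_1,\dots,E_n$ are among the $N$ binary variables of a belief network with strictly positive tables, whose moral graph has treewidth $w$. Then there is an exact net with $O(N2^w)$ rules.*

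*(c) Consider circuits with gates $+,\times,\div$ whose inputs are positive constants and functions $1+\theta u_i$ with $|\theta|<1$. If $f(0)=1$, a circuit for $f$ with $s\ge1$ gates yields a net for $f$ with $O(s)$ rules. Conversely, a net with $s\ge1$ rules yields such a circuit with $O(s)$ gates.*

*Proof.* (a) The polynomials (2) are multi-affine, with vertex values $2^n\Pr(\sigma\mid H)$ and $2^n\Pr(\sigma\mid\neg H)$. The construction in Theorem 1 stores each of them with $2^n-1$ mixtures.

For the lower bound, consider the $2^n$ outputs at the vertices. Any positive vector with an entry above 1 and an entry below 1 occurs as $\Pr(\sigma\mid H)/\Pr(\sigma\mid\neg H)$ for some positive distribution. These vectors form a nonempty open set. Apart from isolated nodes, there are finitely many graphs with $s$ rules, and the outputs of each depend smoothly on $2s$ numbers. If $2s<2^n$, these outputs form a set of measure zero.

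(b) Fix the truth value of $H$ and evaluate (2) by variable elimination [10]. This takes $O(N2^w)$ operations, starting from positive table entries. Each operation is a product, a sum over a non-data variable, or a sum over some $E_i$ with weights $1\pm u_i$. The last is twice a mixture (5). Each operation, and each final normalization, therefore costs $O(1)$ rules.

(c) Apply Lemma 2 to each gate. For the converse, (6) is a quotient of two inputs, and every other message or product takes $O(1)$ gates. ∎

Part (c) reaches beyond small treewidth. Let the evidence consist of the edge indicators of a connected simple graph on $k$ vertices. Under $H$, take a uniform spanning tree and flip each indicator independently with probability $(1-\theta)/2$, where $0<\theta<1$. Under $\neg H$, use fair coins. Then $Q=1$, and $P$ is proportional to $\prod_e(1-\theta u_e)$ times the spanning tree polynomial at the weights $(1+\theta u_e)/(1-\theta u_e)$. That polynomial has a circuit with $O(k^3)$ gates $+,\times,\div$ [11, Theorem 2.8]. So there is an exact net with $O(k^3)$ rules.

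## The original combination functions

We now turn to MYCIN's own functions, equations (1) and (2) of [1]. Under the interpretation

$$CF=\frac{\lambda-1}{\max(\lambda,1)}, \tag{7}$$

MYCIN's parallel combination is exactly the multiplication of likelihood ratios [1,4]. Its sequential combination attaches a single number $c$ to a rule and passes on $c\max(0,CF)$. Heckerman observed that this is not a probabilistic rule. We show that four such rules together are. We allow negated premises, with $CF(\neg E)=-CF(E)$.

**Theorem 3.** *Every net with $s$ rules can be replaced by a MYCIN net with $4s$ rules, with possibly negated premises and all certainty factors strictly between $-1$ and $1$, that computes the same function under (7). In particular, every positive distribution has an exact MYCIN net, and the upper bounds of Theorem 2 apply.*

*Proof.* For $0<c<1$, let

$$g_c(\lambda)=1-c+\frac c{\max(\lambda,1)}.$$

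By (7), a MYCIN rule with factor $-c$ sends the likelihood ratio $g_c(\lambda)$, and one with factor $c$ sends $1/g_c(\lambda)$. Negating the premise replaces $\lambda$ by $1/\lambda$. Checking the cases $\lambda\ge1$ and $\lambda\le1$ separately gives

$$\frac{p\lambda+1-p}{q\lambda+1-q}=\frac{g_{1-p}(\lambda)\;g_p(1/\lambda)}{g_{1-q}(\lambda)\;g_q(1/\lambda)}.$$

So a rule with premise $E$ can be replaced by two rules on $E$, with factors $p-1$ and $1-q$, and two on $\neg E$, with factors $-p$ and $q$. ∎

## Symmetric rules

There is a more obvious way to manage with one number per rule. Call a rule *symmetric* if $q=1-p$, so that its two certainty factors are equal and opposite. On the scale $\Delta_1=(\lambda-1)/(\lambda+1)$, such a rule multiplies its input by $2p-1$. Parallel combination on this scale is

$$x\oplus y=\frac{x+y}{1+xy}.$$

A net of symmetric rules reverses its update when all its data are reversed. The natural targets for such nets are the *symmetric distributions*, those with $\Pr(\sigma\mid\neg H)=\Pr(-\sigma\mid H)$. Writing $A^*(u)=A(-u)$, we then have $Q=P^*$. One might expect Theorem 2 to hold within this class, but there is an algebraic obstruction.

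**Lemma 3.** *Let $\mathbb K\supseteq\mathbb R$ be a field with an automorphism $\tau$ fixing $\mathbb R$, and let $v\in\mathbb K^n$ satisfy $\tau v=-v$. If $P$ and $P^*$ are coprime and a net of symmetric rules computes $P/P^*$, then $P(v)\ne0$.*

*Proof.* For a real polynomial $A$, we have $\tau(A(v))=A^*(v)$. We show by induction that every node has a value $A/A^*$ with $A(v)\neq0$.

For a data node, take $A=1+u_i$. If $1+v_i=0$, applying $\tau$ gives $1-v_i=0$, which is impossible. Products preserve the claim because $\mathbb K$ is a field. A symmetric rule with $p=q$ sends 1. Any other symmetric rule replaces $A$ by $pA+qA^*$. If this vanishes at $v$, then so does $qA+pA^*$, by applying $\tau$. Since $p^2\ne q^2$, we would have $A(v)=0$.

At the output, $PA^*=P^*A$. Coprimality implies that $P$ divides $A$, so $P(v)\ne0$. ∎

Write $\mu_i$, $\mu_{ij}$ and $\mu_{ijk}$ for the expectations of $\sigma_i$, $\sigma_i\sigma_j$ and $\sigma_i\sigma_j\sigma_k$ given $H$. These are coefficients of $P$.

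**Theorem 4.** *Suppose that a positive symmetric distribution has an exact net of symmetric rules.*

*(a) For all $i\ne j$, we have $\mu_i\mu_j\mu_{ij}\ge0$.*

*(b) Suppose that $n\ge3$ and that the four numbers*

$$\pi_0=\mu_{123},\qquad\pi_1=\mu_1\mu_{23},\qquad\pi_2=\mu_2\mu_{13},\qquad\pi_3=\mu_3\mu_{12}$$

*are nonzero. Then, with $\kappa=\pi_0+\pi_3-\pi_1-\pi_2$,*

$$\big(\kappa^2-4\pi_0\pi_3-4\pi_1\pi_2\big)^2=64\,\pi_0\pi_1\pi_2\pi_3. \tag{8}$$

*Consequently, for $n\ge3$, the positive symmetric distributions that have such a net, of any size, form a set of Lebesgue measure zero.*

*Proof.* Setting the other data to zero, we may assume that $n=2$ in (a) and $n=3$ in (b). Any common factor of $P$ and $P^*$ divides both the even part $P_0$ and the odd part $P_1$ of $P$.

(a) Suppose that $\mu_1\mu_2\mu_{12}<0$. Then $P_0=1+\mu_{12}u_1u_2$ and $P_1=\mu_1u_1+\mu_2u_2$ are coprime. Choose a real $t$ with $t^2=-\mu_2/(\mu_1\mu_{12})$. Both parts vanish at

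$$v=\sqrt{-1}\;\big(t,\,-t\mu_1/\mu_2\big).$$

This contradicts Lemma 3, with $\mathbb K=\mathbb C$ and $\tau$ complex conjugation.

(b) Write $x,y,z$ for $u_1,u_2,u_3$. Then

$$P_0=(1+\mu_{12}xy)+(\mu_{13}x+\mu_{23}y)z,\qquad P_1=(\mu_1x+\mu_2y)+(\mu_3+\mu_{123}xy)z.$$

The polynomial $P_0$ is irreducible, being linear in $z$ with coprime coefficients. If it divided $P_1$, the degrees in each variable would make the quotient constant, which parity forbids. So $P$ and $P^*$ are coprime.

Eliminating $z$ gives

$$\begin{aligned}F&=(1+\mu_{12}xy)(\mu_3+\mu_{123}xy)-(\mu_{13}x+\mu_{23}y)(\mu_1x+\mu_2y)\\&=(\mu_{12}\mu_{123}x^2-\mu_2\mu_{23})y^2+\kappa xy+(\mu_3-\mu_1\mu_{13}x^2).\end{aligned}$$

Its discriminant in $y$ is

$$4\mu_1\mu_{12}\mu_{13}\mu_{123}\,x^4+(\kappa^2-4\pi_0\pi_3-4\pi_1\pi_2)\,x^2+4\mu_2\mu_3\mu_{23}.$$

If (8) fails, this quartic has four simple roots and is not a square in $\mathbb R(x)$. Then $\mathbb K=\mathbb R(x)[y]/(F)$ is a field. Since $F$ is even, $(x,y)\mapsto(-x,-y)$ defines an automorphism $\tau$ of $\mathbb K$. In this field, put

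$$z=-\frac{1+\mu_{12}xy}{\mu_{13}x+\mu_{23}y}.$$

The denominator is nonzero because $y\notin\mathbb R(x)$. The point $v=(x,y,z)$ satisfies $\tau v=-v$ and $P_0(v)=P_1(v)=0$, contradicting Lemma 3.

Finally, the moments are affine coordinates on the symmetric distributions. Equation (8) is a nontrivial polynomial condition on them, since it contains the term $\mu_{123}^4$. The condition $\pi_0\pi_1\pi_2\pi_3=0$ also defines a set of measure zero. ∎

For two weak pieces of evidence, the sign in (a) is the right criterion. The following partial converse is proved in the appendix.

**Proposition 5.** *Consider a positive symmetric distribution with $n=2$ and $\mu_1\mu_2\mu_{12}>0$. Flip each piece of evidence independently with probability $(1-\theta)/2$. For all sufficiently small $\theta>0$, the resulting distribution has an exact net of symmetric rules.*

These flips do not change the sign of $\mu_1\mu_2\mu_{12}$. When that sign is negative, no amount of noise short of complete randomization removes the obstruction.

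## Discussion

*How can these results be reconciled with the need for conditional independence?*

Heckerman's argument concerns nets in which each node is a proposition and each rule records the update that its premise really warrants. We require only that the output be correct. Our auxiliary nodes need not stand for propositions, and their rules are compiled from the distribution, so an expert could not be expected to supply them one at a time. Conditional independence is a requirement of this local reading of the rules, and it does not limit what the combination functions can compute. The same applies to the restriction on sets of three or more exclusive hypotheses. Given a positive joint distribution, Theorem 2 provides an exact net for each hypothesis against its negation.

*Where is the difficulty in the construction?*

If certain rules were allowed, addition would be easy. We have $f+g=g(1+f/g)$, and $1+\lambda$ is a multiple of the message (1) with $p=1/2$ and $q=0$. With uncertain rules, each sum arrives divided by a second sum, as in (3). Lemma 1 shows that the unwanted sum can always be cancelled at bounded cost. Theorem 4 shows that such cancellation is not a general property of multiple paths, since it fails for symmetric rules.

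We have not characterized all functions computed by symmetric rules, and we do not know whether nets of bounded depth suffice in Theorem 2(a). Our size bounds count rules with real parameters and do not address rounding error.

## Summary and conclusions

The functions computed by nets of uncertain rules have been determined. They include the exact Bayesian update for every positive distribution over binary evidence, within a constant factor of the cost of variable elimination when the distribution is given by a positive binary belief network. MYCIN's original functions achieve the same when premises may be negated. Symmetric rules do not: with three or more pieces of evidence, they fail on almost every symmetric distribution.

## Appendix: two weak pieces of evidence

We prove Proposition 5, working on the scale $\Delta_1$. Write $x\ominus y=x\oplus(-y)$. The flips replace $P(u)$ by $P(\theta u)$, so the required output is

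$$\frac{\theta(\mu_1u_1+\mu_2u_2)}{1+\theta^2\mu_{12}u_1u_2}=M(x\ominus y),$$

where

$$M=\sqrt{\frac{\mu_1\mu_2}{\mu_{12}}},\qquad x=\frac{\theta\mu_1u_1}M,\qquad y=-\frac{\theta\mu_2u_2}M.$$

Call a function *available* if a net of symmetric rules computes it for all sufficiently small $\theta$. Every fixed multiple of $x$ or $y$ is available. Available functions are closed under $\oplus$ and under multiplication by constants in $[-1,1]$. This settles the case $M\le1$, so assume $M>1$.

For $0<k<1$, we have the identity

$$x\oplus(-k)\Big[\frac xk\oplus kx\oplus(-k)(x\oplus w)\Big]=\frac{k^2-x^2}{1-k^2x^2}\,w. \tag{9}$$

To check it, represent $w\mapsto s\oplus w$ by the matrix $S(s)=\begin{pmatrix}1&s\\s&1\end{pmatrix}$, and $w\mapsto-kw$ by $D=\operatorname{diag}(-k,1)$. Multiplication gives

$$S(x)\,D\,S(x/k)\,S(kx)\,D\,S(x)=(1-x^2)\operatorname{diag}(k^2-x^2,\;1-k^2x^2).$$

Let $\alpha>\beta>0$. In (9), take $k^4=\beta/\alpha$ and replace $x$ by $(\alpha\beta)^{1/4}x$. We find that

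$$w\text{ available}\quad\Longrightarrow\quad\epsilon\,\frac{1-\alpha x^2}{1-\beta x^2}\,w\ \text{ available, for }0<\epsilon\le\sqrt{\beta/\alpha}. \tag{10}$$

Now fix $\alpha=M^2$ and $\beta=M^{-2}$, and put $e=(1-\alpha x^2)/(1-\beta x^2)$. We will show that $y'=M^2y/e$ is available. Observe that

$$h:=e-\frac1{4e}=\frac34\cdot\frac{1-(2\alpha-\beta)x^2}{1-\alpha x^2}\cdot\frac{1-\frac13(2\alpha+\beta)x^2}{1-\beta x^2}.$$

Both fractions have the form in (10). So for every sufficiently small $\gamma>0$, the function $\gamma hw$ is available whenever $w$ is.

Let $v=4M^2y$. Choose $L$ large and put $\gamma=1/(L-1/(4L))$. Then

$$ev\ominus y'=\frac{hv}{1-v^2/4}=\gamma h\Big[Lv\ominus\frac v{4L}\Big].$$

The right side is available. So is $ev$, by (10) applied to a large multiple of $y$. Hence $y'$ is available.

Finally, apply (9) with $k=1/M$ and $w=y'$. Its right side is $y$, and rearranging gives

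$$M(x\ominus y)=Mx\oplus\frac xM\oplus\Big(-\frac1M\Big)(x\oplus y').$$

Every term on the right is available. ∎

## References

[1] D. Heckerman. Probabilistic interpretations for MYCIN's certainty factors. First Workshop on Uncertainty in Artificial Intelligence, 1985. arXiv:1304.3419.

[2] D. Heckerman and E. Horvitz. On the expressiveness of rule-based systems for reasoning with uncertainty. AAAI, 1987.

[3] J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.

[4] P. Hájek. Combining functions for certainty degrees in consulting systems. *International Journal of Man-Machine Studies* 22, 1985.

[5] P. Hájek, T. Havránek and R. Jiroušek. *Uncertain Information Processing in Expert Systems.* CRC Press, 1992.

[6] P. Lucas. Certainty-factor-like structures in Bayesian belief networks. *Knowledge-Based Systems* 14, 2001.

[7] T. Tammet, P. Järv and D. Draheim. Every pooling rule has its world: matching probability combination rules to situations and stakes. arXiv:2608.11275, 2026.

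[8] R. Lacher, S. Hruska and D. Kuncicky. Back-propagation learning in expert networks. *IEEE Transactions on Neural Networks* 3, 1992.

[9] R. McNaughton. A theorem about infinite-valued sentential logic. *Journal of Symbolic Logic* 16, 1951.

[10] A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM* 50, 2003.

[11] S. Fomin, D. Grigoriev and G. Koshevoy. Subtraction-free complexity, cluster transformations, and spanning trees. *Foundations of Computational Mathematics* 16, 2016. arXiv:1307.8425.

[12] O. Sharir and A. Shashua. Sum-product-quotient networks. AISTATS, 2018. arXiv:1710.04404.

[13] E. Mossel and Y. Peres. New coins from old: computing with unknown bias. *Combinatorica* 25, 2005.
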